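\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\supn}[1]{\norm{#1}_{L_\infty}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf\Large On Transients with Closed-loop Reference Models:\\
A Short Proof by a Weighted Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast adaptation tends to make the parameters of an adaptive controller oscillate. Gibson, Annaswamy and Lavretsky showed that a Closed-loop Reference Model (CRM) limits this effect. For a scalar plant with a bounded reference input, parameter projection, and adaptation and feedback gains of equal and sufficiently large magnitude, the L-2 norms of the parameter derivatives after an initial interval are bounded independently of the gains. This paper derives their theorem from one weighted Lyapunov inequality and one use of the Cauchy--Schwarz inequality, with explicit constants. Their bound for the feedforward parameter is proved in corrected form: the norm of the reference input is squared, and the projection must not increase the rate of that parameter. Examples show that the bound is false without either correction.
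\end{abstract}

\section{Introduction}

Raising the adaptation gain of a model reference adaptive controller usually buys better tracking at the price of oscillating parameters. One remedy is to feed the tracking error back into the reference model, which is then called a Closed-loop Reference Model (CRM). The remedy carries a risk, known as peaking: a large feedback gain may pull the reference model far from the trajectory it was designed to produce. A bound on the oscillations therefore has to control peaking as well.

CRMs go back to \cite{lee97} and were developed in \cite{ste10,lav12,gib12}, among other places. The standard Lyapunov analysis bounds the deviation from the intended trajectory, but the bound contains the initial tracking error multiplied by the square root of the feedback gain. See \cite[Theorem 9]{gib12} and, for a related architecture, \cite[Theorem 5.1]{yuc13}.

Gibson, Annaswamy and Lavretsky \cite{gal13} removed this growth by using projection and matching the two gains. Their main result, \cite[Theorem 5]{gal13}, bounds the L-2 norms of the parameter derivatives on an interval $[t_1,\infty)$, uniformly for large gains. Its proof, the only one known to us, treats two time intervals by different methods. Before $t_1$ it estimates the growth of the possibly unstable plant. After $t_1$ it uses a Gronwall--Bellman estimate and a largeness condition on the feedback gain to bound the error, and then restarts the reference model from its value at $t_1$.

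We replace this construction with a single inequality, Lemma \ref{lem:w}, obtained by multiplying a shifted Lyapunov function by an exponential that is capped at the adaptation gain. The Cauchy--Schwarz inequality then bounds the peaking at all times at once, and the theorem follows. One of the two inequalities in \cite[Theorem 5]{gal13}, the one for the feedforward parameter, is false as printed. A square is missing, and its proof tacitly assumes that projection does not increase the rate of that parameter. We prove it with these two repairs, and we prove the other inequality with no added assumption.

The controller, the Lyapunov function, its shift, the matching of the gains, and the use of Cauchy--Schwarz on the reference model all appear in \cite{gal13}. Exponential weights are classical in stability theory \cite{des75,ioa96}, and truncating them is a familiar device in decay estimates of Agmon type \cite{agm82}. Our contribution is the observation that such a weight makes a separate analysis of the initial interval unnecessary.

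Section II sets up the adaptive system and Section III contains the proof. Section IV applies the same argument to plants with accessible states. The Appendix justifies the two repairs.

\section{The CRM-Adaptive System for Scalar Plants}

The plant, the CRM and the open-loop reference model are
\begin{align}
\dot x_p&=a_px_p+k_pu,\label{plant}\\
\dot x_m&=a_mx_m+k_mr-\ell e,\quad e=x_p-x_m,\label{crm}\\
\dot x_m^o&=a_mx_m^o+k_mr,\quad x_m^o(0)=x_m(0).\label{orm}
\end{align}
Here $a_m,\ell<0$, the sign of $k_p\neq0$ is known, and $r$ is bounded and piecewise continuous. With $\bar\theta=[\theta\ \ k]^T$, $\phi=[x_p\ \ r]^T$ and $\gamma>0$, the controller is
\begin{equation}\label{ctrl}
u=\bar\theta^T\phi,\qquad
\dot{\bar\theta}=\Proj_\Omega\bigl(-\gamma\sgn(k_p)e\phi,\bar\theta\bigr).
\end{equation}
Let $\bar\theta^*=k_p^{-1}[a_m-a_p\ \ \,k_m]^T$, $\tilde{\bar\theta}=\bar\theta-\bar\theta^*$ and $\mu=\abs{a_m}+\abs\ell$. Subtracting \eqref{crm} from \eqref{plant} gives
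\begin{equation}\label{err}
\dot e=-\mu e+k_p\tilde{\bar\theta}^T\phi.
\end{equation}
Solutions are locally absolutely continuous, and relations involving derivatives are understood almost everywhere.

\subsection{Properties of the Projection Algorithm}

The set $\Omega$ is compact and convex, has diameter $\Theta_{\max}$, and contains $\bar\theta(0)$ and $\bar\theta^*$. We use only the standard properties of projection: $\bar\theta(t)$ stays in $\Omega$, and
\begin{equation}\label{proj}
\tilde{\bar\theta}^T\Proj_\Omega(y,\bar\theta)\le\tilde{\bar\theta}^Ty,
\qquad\norm{\Proj_\Omega(y,\bar\theta)}\le\norm y.
\end{equation}

For the usual operator \cite{pom92,lga12}, $\Omega=\{f\le1\}$ with $f$ smooth and convex and $f(\bar\theta^*)\le0$. The operator changes $y$ only when $f(\bar\theta)>0$ and $y^T\nabla f(\bar\theta)>0$. It then removes the fraction $f(\bar\theta)$ of the component of $y$ along $\nabla f(\bar\theta)$. Convexity gives $\tilde{\bar\theta}^T\nabla f(\bar\theta)\ge0$ at such points, so \eqref{proj} holds. The invariance of $\Omega$ is \cite[Lemma 9]{lga12}.

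If $\Omega$ is a rectangle and each coordinate is projected separately, these properties still hold, and in addition
\begin{equation}\label{coord}
\abs{\dot k}\le\gamma\abs e\abs r.
\end{equation}
We assume \eqref{coord} only where it is stated.

\subsection{The Lyapunov Function}

Define the gain-independent constants
\[
q\triangleq\abs{k_p}\Theta_{\max}^2,\qquad M\triangleq e(0)^2+q,
\]
and let $V=e^2+\abs{k_p}\norm{\tilde{\bar\theta}}^2/\gamma$. By \eqref{proj}, the derivative of the second term is at most $-2k_pe\tilde{\bar\theta}^T\phi$, which cancels the cross term coming from \eqref{err}. Hence
\begin{equation}\label{lyap}
\dot V\le-2\mu e^2,\qquad e^2\le V\le e^2+q/\gamma.
\end{equation}
In particular $e$ is bounded. By \eqref{crm} so are $x_m$ and $x_p$, and the solution exists for all $t\ge0$.

\section{Bounded Peaking from a Weighted Estimate}

\subsection{A weighted bound on $e$}

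\begin{lem}\label{lem:w}
Suppose that \eqref{lyap} holds. Let $0\le\beta\le2\mu$ and $w(t)=\min\{\exp(\beta t),\gamma\}$. Then
\begin{equation}\label{key}
\int_0^\infty(2\mu w-\dot w)\,e^2\,dt\le M.
\end{equation}
\end{lem}
\begin{proof}
Let $W=w\,(V-q/\gamma)$. Since $0\le\dot w\le2\mu w$, \eqref{lyap} gives
\[
\dot W=\dot w\,(V-q/\gamma)+w\dot V\le-(2\mu w-\dot w)e^2\le0.
\]
Now $W(0)\le e(0)^2$ because $w(0)\le1$, and $W(t)\ge-q$ because $w\le\gamma$. The total decrease of $W$ is therefore at most $M$.
\end{proof}

\subsection{Bounds on $x_m$}

\begin{thm}\label{thm:peak}
For the adaptive system \eqref{plant}--\eqref{ctrl}, with any $\gamma>0$ and $\ell<0$, and for all $t\ge0$,
\begin{equation}\label{peak}
\abs{x_m(t)-x_m^o(t)}^2\le M\left(1+\frac{\abs\ell}{2\gamma\abs{a_m}}\right).
\end{equation}
\end{thm}
\begin{proof}
Take $\beta=\mu$ in Lemma \ref{lem:w}. Then $\dot w\le\mu w$, so $\int_0^\infty we^2\,dt\le M/\mu$. Also $1/w(\tau)\le\exp(-\mu\tau)+1/\gamma$. By \eqref{crm} and \eqref{orm},
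\[
x_m(t)-x_m^o(t)=\abs\ell\int_0^t\exp(a_m(t-\tau))\,e(\tau)\,d\tau.
\]
By Cauchy--Schwarz, the square of this quantity is at most
\begin{multline*}
\ell^2\int_0^twe^2\,d\tau\int_0^t\frac{\exp(2a_m(t-\tau))}{w(\tau)}\,d\tau\\
\le\frac{\ell^2M}{\mu}\left(\frac1\mu+\frac1{2\gamma\abs{a_m}}\right).
\end{multline*}
Since $\abs\ell\le\mu$, \eqref{peak} follows.
\end{proof}

\begin{rem}
The shape of $w$ matches the two sources of error. The initial error acts for a time of order $1/\mu$, during which $w$ is of order one. The parameter error may act for much longer, but it enters $V$ divided by $\gamma$ and so can bear the weight $\gamma$. A constant weight cannot suit both, which explains the square root growth mentioned in the Introduction.
\end{rem}

\subsection{Bounds on parameter derivatives}

The main theorem is stated in terms of $R\triangleq\supn r$ and
\[
X\triangleq\supn{x_m^o}+\sqrt M\left(1+\sqrt{1+\frac1{2\abs{a_m}}}\right).
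\]
Neither constant depends on $\gamma$, $\ell$ or $t_1$.

\begin{thm}\label{thm:main}
Consider the adaptive system \eqref{plant}--\eqref{ctrl} with $\gamma=\abs\ell\ge1$, and let $t_1$ satisfy
\begin{equation}\label{t1}
\exp(2\mu t_1)\ge\gamma.
\end{equation}
Then
\begin{equation}\label{main1}
\int_{t_1}^\infty\bigl(\dot\theta^2+\dot k^2\bigr)\,dt\le\frac M2\,(X^2+R^2).
\end{equation}
If the projection also satisfies \eqref{coord}, then
\begin{equation}\label{main2}
\int_{t_1}^\infty\dot k^2\,dt\le\frac M2\,R^2.
\end{equation}
\end{thm}
\begin{proof}
Take $\beta=2\mu$ in Lemma \ref{lem:w}. The integrand in \eqref{key} is nonnegative, and by \eqref{t1} it equals $2\mu\gamma e^2$ for $t>t_1$. As $\gamma\le\mu$,
\begin{equation}\label{tail}
\gamma^2\int_{t_1}^\infty e^2\,dt\le\frac M2.
\end{equation}
Since $\gamma\ge1$, \eqref{lyap} gives $e^2\le V(0)\le M$. Theorem \ref{thm:peak} then shows that $\abs{x_p}\le\abs{x_m}+\abs e\le X$. By \eqref{proj}, $\dot\theta^2+\dot k^2\le\gamma^2e^2(X^2+R^2)$, so \eqref{tail} yields \eqref{main1}. Likewise, \eqref{coord} and \eqref{tail} yield \eqref{main2}.
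\end{proof}

\begin{rem}
Given any $t_1>0$, condition \eqref{t1} holds for all $\ell\le-1/(2t_1^2)$, because $\exp(2\mu t_1)\ge2\gamma^2t_1^2$. If $t_1\ge1/5$ it holds for every $\gamma\ge1$, because $(\ln\gamma)/(2\gamma)<1/5$.
\end{rem}

\begin{rem}\label{rem:compare}
For $\gamma=\abs\ell\ge1$ and $\ell\le\ell^*$, \cite[Theorem 5]{gal13} asserts
\begin{align}
\int_{t_1}^\infty\dot k^2\,dt&\le MR,\label{old1}\\
\int_{t_1}^\infty\dot\theta^2\,dt&\le M\Bigl(c_2+\frac{c_3}{\sqrt{\abs\ell}}+\frac{c_4}\gamma\Bigr),\label{old2}
\end{align}
with gain-independent $c_i$. The threshold $\ell^*$ is constructed in \cite[Lemma 4]{gal13} so that $\exp(-\mu t_1)\le\mu^{-1/2}$, which implies \eqref{t1}. Theorem \ref{thm:main} thus covers that whole range of gains. Inequality \eqref{main1} gives \eqref{old2} with $c_2=X^2+R^2$ and $c_3=c_4=0$.

Inequality \eqref{main2} is the corrected form of \eqref{old1}, with an extra factor $1/2$. The proof of \eqref{old1} in \cite{gal13} starts from Eq.~(17) there, which contains $R^2$ and relies on \eqref{coord}. The Appendix shows that neither the square nor \eqref{coord} can be omitted.

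One might instead read $\ell\le\ell^*$ as assuming only the conclusion of that lemma,
\[
\Bigl(\int_{t_1}^\infty e^2\,dt\Bigr)^{1/2}\le\frac{\abs{e(0)}}{\sqrt2\,\mu}+\sqrt{\frac q{2\gamma\mu}}.
\]
Squaring this hypothesis gives \eqref{tail} with $M$ in place of $M/2$. The rest of our proof is unchanged, so \eqref{old2} and the corrected \eqref{old1} follow under this reading too.
\end{rem}

\begin{rem}
The case $\beta=2\mu$ of Lemma \ref{lem:w} does the work of the Gronwall--Bellman estimate and Lemmas 3 and 4 of \cite{gal13}. The main saving comes from the case $\beta=\mu$. It removes the short-time growth estimate for the plant \cite[Lemma 2]{gal13} and its two auxiliary parameters, together with the restart of the reference model at $t_1$ \cite[Theorem 3]{gal13}. For this reason Theorem \ref{thm:peak} needs neither a waiting time nor a threshold on $\ell$.
\end{rem}

\section{Plants with Accessible States}

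The argument does not depend on the dimension. Following \cite[Section IV]{gal13}, let
\begin{equation}\label{vec}
\begin{aligned}
\dot x_p&=Ax_p+B\Lambda(\Theta x_p+Kr),\\
\dot x_m&=A_mx_m+Br-Le,\qquad L=-A_m+gI,\\
\dot\Theta&=\Proj\bigl(-\tfrac\gamma2B^Tex_p^T,\Theta\bigr),\\
\dot K&=\Proj\bigl(-\tfrac\gamma2B^Ter^T,K\bigr),
\end{aligned}
\end{equation}
where $g<0$, $R=\supn r<\infty$, and $\norm{\exp(A_mt)}\le a_1\exp(-a_2t)$ with $a_1,a_2>0$. Assume that $A+B\Lambda\Theta^*=A_m$ and $\Lambda K^*=I$, where $\Lambda$ is diagonal with entries in $(0,\bar\lambda]$. Assume also that the projections act row by row and satisfy \eqref{proj}. Let them keep the Frobenius norms of $\tilde\Theta=\Theta-\Theta^*$ and $\tilde K=K-K^*$ at most $\Theta_{\max}$ and $K_{\max}$, respectively.

As before, $x_m^o$ solves the reference model equation without the term $Le$, starting from $x_m(0)$. In this section,
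\begin{gather*}
q=2\bar\lambda(\Theta_{\max}^2+K_{\max}^2),\qquad M=\norm{e(0)}^2+q,\\
X=\supn{x_m^o}+\sqrt M\Bigl(1+a_1(1+\norm{A_m})\sqrt{1+\tfrac1{2a_2}}\Bigr).
\end{gather*}

\begin{thm}
Consider \eqref{vec} under these assumptions, with $\gamma=\abs g\ge1$ and $\exp(2\gamma t_1)\ge\gamma$. Then $\supn{x_p}\le X$ and
\begin{align*}
\int_{t_1}^\infty\norm{\dot\Theta}_F^2\,dt&\le\tfrac18\norm B^2MX^2,\\
\int_{t_1}^\infty\norm{\dot K}_F^2\,dt&\le\tfrac18\norm B^2MR^2.
\end{align*}
\end{thm}
\begin{proof}
Since $\dot e=ge+B\Lambda(\tilde\Theta x_p+\tilde Kr)$, the function
\[
V=\norm e^2+\tfrac2\gamma\Tr(\tilde\Theta^T\Lambda\tilde\Theta)+\tfrac2\gamma\Tr(\tilde K^T\Lambda\tilde K)
\]
satisfies \eqref{lyap} with $\mu=\gamma$ and $\norm e$ in place of $e$. Hence Lemma \ref{lem:w} and \eqref{tail} hold. The computation in Theorem \ref{thm:peak} gives
\[
\norm{x_m-x_m^o}^2\le\frac{a_1^2\norm L^2M}{\gamma^2}\Bigl(1+\frac1{2a_2}\Bigr).
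\]
As $\norm L\le\gamma(1+\norm{A_m})$ and $\norm e^2\le M$, we get $\norm{x_p}\le X$. Therefore $\norm{\dot\Theta}_F\le\frac\gamma2\norm B\norm eX$ and $\norm{\dot K}_F\le\frac\gamma2\norm B\norm eR$, and \eqref{tail} completes the proof.
\end{proof}

\section{Conclusions}

With projection and matched gains, the transient bounds for the scalar CRM-adaptive system follow from one weighted integration of the Lyapunov inequality. Using the weight with rate $\mu$ bounds the peaking for all time. Using it with rate $2\mu$ bounds the L-2 norm of the error, and hence those of the parameter derivatives, from time $(\ln\gamma)/(2\mu)$ onward. This recovers the main theorem of \cite{gal13}, with its feedforward bound corrected.

\begin{thebibliography}{11}

\bibitem{lee97}
T.-G. Lee and U.-Y. Huh, ``An error feedback model based adaptive controller for nonlinear systems,'' in \emph{Proc. IEEE International Symposium on Industrial Electronics}, 1997.

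\bibitem{ste10}
V.~Stepanyan and K.~Krishnakumar, ``MRAC revisited: Guaranteed performance with reference model modification,'' in \emph{Proc. American Control Conference}, 2010.

\bibitem{lav12}
E.~Lavretsky, ``Adaptive output feedback design using asymptotic properties of LQG/LTR controllers,'' \emph{IEEE Trans. Automat. Contr.}, vol.~57, no.~6, 2012.

\bibitem{gib12}
T.~E. Gibson, A.~M. Annaswamy, and E.~Lavretsky, ``Adaptive systems with closed-loop reference models: Stability, robustness and transient performance,'' arXiv:1201.4897, 2012.

\bibitem{yuc13}
T.~Yucelen, G.~De~La~Torre, and E.~N. Johnson, ``Improving transient performance of adaptive control architectures using frequency-limited system error dynamics,'' arXiv:1309.6693, 2013.

\bibitem{gal13}
T.~E. Gibson, A.~M. Annaswamy, and E.~Lavretsky, ``On adaptive control with closed-loop reference models: Transients, oscillations, and peaking,'' arXiv:1304.7278, 2013.

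\bibitem{des75}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.

\bibitem{ioa96}
P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\bibitem{agm82}
S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{pom92}
J.-B. Pomet and L.~Praly, ``Adaptive nonlinear regulation: Estimation from the Lyapunov equation,'' \emph{IEEE Trans. Automat. Contr.}, vol.~37, no.~6, 1992.

\bibitem{lga12}
E.~Lavretsky, T.~E. Gibson, and A.~M. Annaswamy, ``Projection operator in adaptive systems,'' arXiv:1112.4232, 2012.

\end{thebibliography}

\appendices
\section{The Two Corrections to the Bound on $\dot k$}

These examples support Remark \ref{rem:compare} and are not used in the proofs. Both work for any fixed $t_1\ge0$ and $\gamma=\abs\ell\ge1$. The choices of $t_1$ and $\ell^*$ in \cite{gal13} depend on the system only through $a_m$ and $\abs{k_p}\Theta_{\max}$, which stay fixed within each example.

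\subsection{The square on $R$}

Take $a_p=a_m=-1$, $k_p=k_m=1$, $r\equiv1$ and zero initial conditions. Since $V$ is nonincreasing, $\norm{\tilde{\bar\theta}}\le1$. We may therefore choose a rectangle $\Omega$ so large that projection never acts. The solution is then real analytic, and $\dot e(0)=-1$. Hence $\dot k=-\gamma e$ vanishes on no interval, and $\int_{t_1}^\infty\dot k^2\,dt>0$.

For $s>0$, multiply $x_p$, $x_m$ and $r$ by $s$, multiply $\bar\theta$ and $\Omega$ by $s^2$, and divide $k_p$ by $s^2$. The result again solves \eqref{plant}, \eqref{crm} and \eqref{ctrl}. The left side of \eqref{old1} is multiplied by $s^4$ and the right side by $s^3$, so \eqref{old1} fails for large $s$.

\subsection{The condition on the projection}

Let $\Omega$ be the unit disc and $r\equiv0$. Take $a_m=-1$, $a_p=-\frac32$, $k_p=1$ and $k_m=\frac12$, so that $\bar\theta^*=[\frac12\ \ \frac12]^T$. Start from $x_p(0)=x_m(0)=\epsilon>0$ and $\bar\theta(0)=[0\ \ 1]^T$. The unprojected update is $[y\ \ 0]^T$ with $y=-\gamma ex_p$. On the unit circle, when $y\theta\ge0$, projection removes its normal component, and the closed loop reads
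\begin{align*}
\dot x_p&=(\theta-\tfrac32)x_p,&\dot\theta&=yk^2,\\
\dot e&=-\mu e-(\tfrac12-\theta)x_p,&\dot k&=-y\theta k.
\end{align*}
These equations preserve the circle. For $t>0$, and as long as $\theta<\frac12$, their solution has $0<x_p\le\epsilon$ and $e<0$. Thus $y,\theta,k>0$, so it is the closed-loop solution, and $\dot k<0$.

During this time $\abs e\le\epsilon/(2\mu)$, which gives $\dot\theta\le\epsilon^2/2$. The condition $\theta<\frac12$ therefore persists for $t<\epsilon^{-2}$. Choosing $\epsilon^{-2}>t_1$ gives $\int_{t_1}^\infty\dot k^2\,dt>0$ although $R=0$. For a general convex $\Omega$, no bound on $\dot k$ can vanish with $R$, while \eqref{main1} remains valid.

\end{document}
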